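# SparsePD: An Output-Sensitive Partial Dependence Algorithm for Decision Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial Dependence Interaction Values (PDIVs) split a prediction into one term per feature subset. The Any-Order-PDIVs task asks for all non-zero terms on all $n$ rows of a dataset. For $T$ trees with $L$ leaves and depth $D$, Woodelf++ solves it in time $O(nTL2^D+TL4^D)$, however small the number $K$ of non-zero values is.

We present SparsePD, whose cost follows the size of the answer. For every fixed $\varepsilon>0$, it solves the task exactly and deterministically in time
$$O\big((1+\varepsilon)^D(nTL+K)\big),$$
plus a preprocessing term $TL\,2^{O_\varepsilon(D)}$ that does not depend on $n$. The term $K$ is unavoidable, and under the Orthogonal Vectors Hypothesis the term $nTL$ cannot be polynomially improved.

A randomized variant needs no such preprocessing and takes expected time $O(D(5/3)^D(nTL+K))$ on complete trees. We also remove the exponential dependence on depth from the Woodelf++ bounds for Partial Dependence Plots (PDPs) and Joint-PDPs.

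## 1 Introduction

Partial dependence is a standard way to inspect what a tree ensemble has learned. We study the cost of three tasks based on it. Throughout, $M$ is the ensemble and $B$ is the dataset.

> **Notations.** $n$: rows; $f$: features; $F$: maximum number of features in one tree; $T$: trees; $L$: maximum leaves per tree; $D$: maximum depth; $k$: plotted values per feature; $K$: non-zero PDIVs over all rows.

### 1.1 PDP and Joint-PDP

**Definition 1 (Partial Dependence Value).** Let $(c_S,b_{\bar S})$ be the row that agrees with $c$ on the feature set $S$ and with $b$ elsewhere. Then
$$\mathit{PDV}_S(c)=\frac1n\sum_{b\in B}M(c_S,b_{\bar S}).$$

Given a sorted grid of $k$ values per feature, the PDP task [Friedman, 2001] evaluates $\mathit{PDV}_S$ on the grid for all singletons $S$. The Joint-PDP task does so for all pairs. A *Full PDP* gives the entire step function of each feature.

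### 1.2 Partial Dependence Interaction Value (PDIV)

**Definition 2 (PDIV).** For a feature set $X$,
$$\mathit{PDIV}_X(c)=\sum_{S\subseteq X}(-1)^{|X|-|S|}\,\mathit{PDV}_S(c).$$

The *Any-Order-PDIVs* task lists all non-zero values $\mathit{PDIV}_X(c)$ with $c\in B$. Row $c$ has $K_c$ of them, and $K=\sum_cK_c$. Our algorithms work unchanged if the $n$ explained rows differ from $B$.

### 1.3 Woodelf++ and Related Algorithms

FastPD [Liu et al., 2025] solves Any-Order-PDIVs in time $O(nT2^{D+F})$ by treating each tree separately. Woodelf++ [Wettenstein et al., 2026a] treats each root-to-leaf path separately, which gives the best bound we know of (Table 1). It visits every subset of every path for every row, even when many leaves feed the same value or when their contributions vanish or cancel.

Other recent methods also enumerate the subsets of each path. These include ProxySHAP [Thies et al., 2026], for a game represented by trees, and ReTRY [Kim et al., 2026], for the path-dependent game. Black-box sparse Möbius transforms [Erginbas et al., 2026] exploit sparsity, but they evaluate the game at least once per coefficient, so model cost and output size multiply. For PDPs, TreeSweeper [Wettenstein et al., 2026c] takes time $O(nTLD+kf)$. It also supports nonlinear link functions, which we do not consider.

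| Task | Woodelf++ | SparsePD |
|---|---|---|
| PDP | $O(nTL+kTLD+TL2^DD)$ | $O(nTL+TL(D+\log k)+kf)$ |
| Joint-PDP | $O(nTL+k^2(f^2+TLD^2)\log f+TL2^DD^2)$ | $O(nTL+TL(D^2+\log k)+k^2f^2)$ |
| Any-Order-PDIVs | $O(nTL2^D+TL4^D)$ | $O(nTL2^D)$ |
| | | $O((1+\varepsilon)^D(nTL+K)+TL\,\Gamma_\varepsilon^D)$ |
| | | $O(D(5/3)^D(nT2^D+K))$, expected |

*Table 1: Running times. The constant $\Gamma_\varepsilon$ depends only on $\varepsilon$. Interleaving the three Any-Order algorithms achieves the smallest of their bounds.*

### 1.4 Contributions

1. **Nearly optimal Any-Order-PDIVs.** Theorem 5, our main result, replaces $2^D\cdot nTL$ by $(1+\varepsilon)^D(nTL+K)$. It also lists just the values above a given threshold, with a bound that assumes no sparsity (Corollary 6).
2. **An exponential speedup for every dataset size.** Theorem 7 has no large constants. On trees with exponentially many leaves, it beats $nTL2^D$ exponentially whenever the output size allows this (Corollary 8).
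3. **Lower bounds.** The output can have size $\Omega(nTL2^D)$, so a better leading term must depend on $K$. Under the Orthogonal Vectors Hypothesis, essentially $nTL$ time is needed even when $K=0$ (Sect. 5).
4. **Plots at any depth.** PDPs and Joint-PDPs need no term exponential in $D$ (Sect. 3).

For example, take complete trees that each use at most $D$ distinct features, so that $K\le nT2^D$. The bounds of FastPD and Woodelf++ are both $4^D$ per row and tree. Theorem 7 gives $O(D3^D)$, and Theorem 5 gives $O((2+2\varepsilon)^D)$ after preprocessing.

## 2 Preliminaries

Each internal node has two children and tests whether a feature is below a threshold. Leaf $\ell$ has weight $w_\ell$, and $M$ sums the weights reached in the $T$ trees. We discard unused features, so $f\le TL$. Exact arithmetic, comparisons and operations on $D$-bit masks have unit cost. A subset of a path may be reported as a leaf together with a mask.

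### 2.1 Decision Patterns

Let $P_\ell$ be the set of features on the path to $\ell$. The path confines each $i\in P_\ell$ to an interval $[\alpha,\beta)$, possibly empty or unbounded. For a row $x$, let $A_\ell(x)\subseteq P_\ell$ be the features whose intervals $x$ satisfies, and let $V_\ell(x)=P_\ell\setminus A_\ell(x)$ be those it violates. Define the histogram
$$h_\ell(Y)=\frac1n\,\big|\{b\in B:V_\ell(b)=Y\}\big|,\qquad Y\subseteq P_\ell .$$

Such background summaries are used by Zern et al. [2023] and by Nadel and Wettenstein [2026]. The form with one bit per feature is that of Wettenstein et al. [2026b].

One traversal of a tree finds all masks $V_\ell(x)$ in $O(L)$ time. Hence all histograms can be built as arrays in time $O(nTL+TL2^D)$. They can also be built as binary tries in time $O(nTLD)$, with $O(D)$ time per lookup.

### 2.2 The Interaction Polynomial

Introduce a variable $z_i$ per feature and put $y_i=1-z_i$. Write $z^X=\prod_{i\in X}z_i$, and likewise $y^X$. By Möbius inversion,
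$$G_c=\sum_X\mathit{PDIV}_X(c)\,z^X$$
is the unique multilinear polynomial that equals $\mathit{PDV}_S(c)$ at the indicator vector of each $S$. The next lemma is the weighted-cube representation underlying Woodelf++, grouped by leaves.

**Lemma 1.** *For every row $c$ and feature set $X$,*
$$G_c=\sum_\ell w_\ell\;y^{V_\ell(c)}\sum_{Y\subseteq A_\ell(c)}h_\ell(Y)\,z^Y, \tag{1}$$
$$\mathit{PDIV}_X(c)=\sum_{\ell:\,X\subseteq P_\ell}w_\ell\,(-1)^{|X\cap V_\ell(c)|}\;h_\ell\big(X\cap A_\ell(c)\big). \tag{2}$$

*Proof.* The row $(c_S,b_{\bar S})$ reaches $\ell$ exactly when $S\cap V_\ell(c)=\emptyset$ and $V_\ell(b)\subseteq S$. These conditions force $V_\ell(b)\subseteq A_\ell(c)$. Averaging over $b$ shows that the two sides of (1) agree at every Boolean point. Both are multilinear, so they are equal. In the term of a leaf with $X\subseteq P_\ell$, the monomial $z^X$ arises only from $Y=X\cap A_\ell(c)$. This gives (2). ∎

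Fix a row $x$ and one tree. On the path to $\ell$, let $a_\ell$ count the edges whose test outcome agrees with $x$, and let $v_\ell$ count the others. Then $|A_\ell(x)|\le a_\ell$, $|V_\ell(x)|\le v_\ell$ and $a_\ell+v_\ell\le D$.

**Lemma 2.** *If $p,q\ge0$ and $p+q\ge1$, then $\sum_\ell p^{a_\ell}q^{v_\ell}\le(p+q)^D$.*

*Proof.* A tree with one leaf gives $1$. Otherwise exactly one edge at the root agrees with $x$. The sum is then $p$ times that of one subtree plus $q$ times that of the other, and induction on $D$ applies. ∎

### 2.3 Orthant Sums

**Definition 3 (Orthant Sum).** An *orthant sum* of size $N$ on a feature set $J$ is a function
$$x\mapsto\sum_{j=1}^N\omega_j\prod_{i\in J}[x_i\ge\theta_{j,i}],\qquad \omega_j\in\mathbb R,\quad\theta_{j,i}\in\mathbb R\cup\{-\infty\}.$$

Sizes add when orthant sums are added. Sizes multiply when they are multiplied, since $[x_i\ge\theta][x_i\ge\theta']=[x_i\ge\max(\theta,\theta')]$.

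A summand of (2) depends only on the position of each $c_i$, $i\in X$, relative to at most two interval endpoints. Taking differences along each coordinate writes it as an orthant sum on $X$ of size at most $3^{|X|}$. This takes $2^{O(|X|)}$ operations and uses only values $h_\ell(Y)$ with $Y\subseteq X$.

## 3 PDP and Joint-PDP with SparsePD

**Proposition 3.** *All PDPs ($s=1$) or all Joint-PDPs ($s=2$) can be computed in time $O(nTL+TL(D^s+\log k)+(kf)^s)$. Full PDPs take time $O(nTL+TL(D+\log T))$.*

*Proof.* Since $\mathit{PDV}_S=\sum_{X\subseteq S}\mathit{PDIV}_X$, we need (2) only for $|X|\le s$. This requires $h_\ell(Y)$ only for $|Y|\le s$, which is $O(D^s)$ counters per leaf. To fill them, traverse each tree for each row, carrying the list of violated features and abandoning a branch when that list exceeds $s$.

Locate each threshold in its grid by binary search. Each of the $O(TLD^s)$ relevant summands of (2) has at most nine orthant terms. Add each term's weight to the first grid cell of its orthant, if there is one, in a table for $X$. Prefix sums along the axes then give $\mathit{PDIV}_X$ on the whole grid, in total time $O((kf)^s)$.

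For Full PDPs, the grid of a feature consists of its thresholds and one smaller value. These $O(TL)$ points are sorted in time $O(TL\log(TL))$, and $\log_2L\le D$. ∎

## 4 Any-Order-PDIVs with SparsePD

### 4.1 The Direct Approach

Each summand of (2) is a single histogram lookup. This already removes the $TL4^D$ term.

**Proposition 4.** *Any-Order-PDIVs can be solved in time $O(nTL2^D)$.*

*Proof.* First give equal subsets of different paths a common identifier. Process the pairs $(\ell,X)$ with $X\subseteq P_\ell$ by increasing $|X|$. At each size, radix-sort them by the key (identifier of $X\setminus\{\max X\}$, $\max X$). This costs $O(TL2^D+Df)=O(TL2^D)$ in total. Then, for each row, add every summand of (2) to the accumulator of its set and report the non-zero accumulators. ∎

### 4.2 The Output-Sensitive Approach

To go faster, we must sum many leaves at once and dismiss many zero values at once. Both operations involve few features. The function $\mathit{PDIV}_X$ reads only the features in $X$, however many trees contribute to it. Likewise, for a family $U$ of subsets of one path, the *energy*
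$$E_U(c)=\sum_{X\in U}\mathit{PDIV}_X(c)^2$$
reads at most $D$ features, and it vanishes exactly when all of its PDIVs do. Both functions are orthant sums, so range trees [Bentley, 1980] can evaluate them.

Searching by sums of squared coefficients goes back to Goldreich and Levin [1989] and Kushilevitz and Mansour [1993], who estimate such sums by sampling. Here we build each energy once, symbolically, as a function of the explained row.

The obstacle is that squaring a PDIV squares its size. Let $N_X$ count the leaves with $X\subseteq P_\ell$. Call $X$ *heavy* if $N_X>2^D$, and *light* if $1\le N_X\le2^D$. Light sets are cheap to square. Heavy sets are so few that we can evaluate all of them on every row.

Algorithm 1 takes a threshold $\tau\ge0$. The exact task is $\tau=0$.

> **Algorithm 1: Energy search**
>
> *Preprocessing*
> 1. Build the histograms, and list the leaves containing each path subset $X$.
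> 2. For each heavy $X$, split the sum (2) into $\lceil N_X/2^D\rceil$ *chunks* of at most $2^D$ summands.
> 3. Assign each light $X$ to one leaf $\ell$ with $X\subseteq P_\ell$. For each leaf, halve its assigned family repeatedly down to singletons. This gives a binary search tree whose nodes are families $U$.
> 4. Build a range tree for each chunk, each light $\mathit{PDIV}_X$, and each energy $E_U$.
>
> *For each row $c$*
>
> 5. For each heavy $X$, add up its chunks, and report the result if its magnitude exceeds $\tau$.
> 6. Visit the root of each search tree. At a singleton $\{X\}$, evaluate $\mathit{PDIV}_X(c)$ and report it if its magnitude exceeds $\tau$. At any other node $U$, visit both children if $E_U(c)>\tau^2$.

**Complexity.** Put $K^{(0)}=K$, and for $\tau>0$ put
$$K^{(\tau)}=\sum_{c\in B}\sum_X\min\{1,\ \mathit{PDIV}_X(c)^2/\tau^2\}\ \le\ K.$$

**Theorem 5.** *For every fixed $\varepsilon\in(0,1]$ there is a constant $\Gamma_\varepsilon=(2/\varepsilon)^{O(1/\varepsilon)}$ such that Algorithm 1 deterministically lists the exact values of all PDIVs of magnitude greater than $\tau$ in time*
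$$O\big((1+\varepsilon)^D(nTL+K^{(\tau)})+TL\,\Gamma_\varepsilon^D\big).$$
*In particular, for $n\ge\Gamma_\varepsilon^D$ it solves Any-Order-PDIVs in time $O((1+\varepsilon)^D(nTL+K))$.*

Let $W$ be the sum, over all trees, of the largest absolute leaf weight in the tree.

**Corollary 6.** *For every ensemble, dataset and $\tau>0$, all PDIVs of magnitude greater than $\tau$ can be listed in time*
$$O\big((1+\varepsilon)^D\,n\,(TL+3^DW/\tau)+TL\,\Gamma_\varepsilon^D\big).$$

Both statements are proved in Appendix A.2.

### 4.3 Avoiding the Preprocessing

The constant $\Gamma_\varepsilon$ is very large, so we give a second method. In (1), the expensive operation is expanding $y^{V_\ell(c)}$ in the variables $z$. In the variables $y$, a leaf contributes only $2^{|A_\ell(c)|}$ monomials, and by Lemma 2 a tree contributes at most $3^D$. We therefore add up the ensemble in $y$ and convert to $z$ afterwards.

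The conversion is Yates' algorithm [1937] on a sparse table. Björklund et al. [2008] bound the cost of a trimmed version by the closure of the support, and Barbier et al. [2020] observe that the variable order matters for sparse inputs. We show that under a *random* order, the early tables are small because of the tree structure, and the late tables are small because of the output size.

> **Algorithm 2: Random-order conversion** (for each row $c$, with histograms stored as tries)
> 1. For each leaf, rewrite $\sum_{Y\subseteq A_\ell(c)}h_\ell(Y)z^Y$ in the variables $y$ and multiply by $w_\ell\,y^{V_\ell(c)}$. Accumulate the coefficient of each $y^X$ in a dictionary entry $g[X]$.
> 2. For each feature $i$, in uniformly random order, and each $X\ni i$ with $g[X]\ne0$: add $g[X]$ to $g[X\setminus\{i\}]$, then negate $g[X]$. Delete entries that become zero.
> 3. Report the non-zero entries of $g$.

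**Complexity.** Let $\overline K$ count the pairs $(c,X)$ such that $\mathit{PDIV}_{X'}(c)\neq0$ for some $X'\supseteq X$.

**Theorem 7.** *Algorithm 2 always solves Any-Order-PDIVs correctly. Simultaneously for all $t\in[0,1]$, its expected time is*
$$O\big(D\,nT(3+t)^D+D\,(2-t)^DK\big).$$
*At $t=1/3$ this is $O(D(5/3)^D(nT2^D+K))$. The expected time is also $O(DnT3^D+D^2\overline K)$.*

**Corollary 8.** *For every $\eta\in(0,1]$ there is $\eta'>0$ with the following property. If $L\ge2^{\eta D}$ and $K\le2^{-\eta D}\,nTL2^D$, then Algorithm 2 takes expected time $O(2^{-\eta'D}\,nTL2^D)$.*

Both statements are proved in Appendix A.3.

## 5 Lower Bounds

Proposition 4 is optimal among bounds that do not depend on $K$.

**Proposition 9.** *Let $D\ge2$, $2D\le L\le2^D$, $n\ge2^D$ and $T\ge1$. There is an instance with $n$ rows and $T$ trees, each of depth $D$ with at most $L$ leaves, for which $K\ge nTL2^D/16$.*

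The *Orthogonal Vectors Hypothesis* (OVH) states that for every $\delta>0$ there is $\gamma$ such that no randomized $O(N^{2-\delta})$-time algorithm decides whether two lists of $N$ vectors in $\{0,1\}^{\lceil\gamma\log_2N\rceil}$ contain an orthogonal pair, one from each list. It follows from the randomized Strong Exponential Time Hypothesis [Williams, 2005].

**Theorem 10.** *Assume OVH, and fix $\alpha\ge0$ and $\beta,\delta>0$. There is a constant $d$ such that the following holds on instances with $T=\Theta(n^\alpha)$, $L=\Theta(n^\beta)$ and $D\le\log_2L+d$. No correct algorithm for Any-Order-PDIVs runs in expected time $O((nTL)^{1-\delta}+nf)$, even if this bound is required only when $K=0$. The same time bound is impossible for Full PDPs.*

For sufficiently small $\beta$, these instances satisfy $\Gamma_\varepsilon^D=O(n)$. Theorem 5 then gives time $O(L^{2\varepsilon}(nTL+K))$, while Theorem 10 excludes $O(nTL^{1-\varepsilon}+K)$. The proofs are in Appendix B.

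## 6 Conclusion

On large datasets, listing the non-zero interactions of all orders costs little more than one pass over the model per row plus writing the answer. Under OVH this is essentially optimal.

Our results are asymptotic, assume exact arithmetic, and have not been benchmarked. Algorithm 2 is the natural candidate for implementation. We leave open whether the overhead $(1+\varepsilon)^D$ is possible with a preprocessing base that does not depend on $\varepsilon$.

## References

- M. Barbier, H. Cheballah, J.-M. Le Bars. On the computation of the Möbius transform. arXiv:2004.11146, 2020.
- J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 1980.
- A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto. Trimmed Moebius inversion and graphs of bounded degree. arXiv:0802.2834, 2008.
- T. M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. *SoCG*, 2017.
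- Y. E. Erginbas, J. S. Kang, E. Polito, K. Ramchandran. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.
- J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 2001.
- O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- U. Kim, W. Kang, S. Choi, S. Lee. ReTRY: reusable tree representations yielding explanations across interaction orders and indices. arXiv:2612.16101, 2026.
- E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 1993.
- J. Liu, T. Steensgaard, M. N. Wright, N. Pfister, M. Hiabu. Fast estimation of partial dependence functions using trees. *ICML*, 2025.
- A. Nadel, R. Wettenstein. From decision trees to Boolean logic: a fast and unified SHAP algorithm. *AAAI*, 2026.
- S. Thies, H. Baniecki, R. T. Witter, E. Hüllermeier, M. Muschalik, F. Fumagalli. Proxy-based approximation of Shapley and Banzhaf interactions. arXiv:2605.22738, 2026.
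- R. Wettenstein, A. Nadel, U. Boker. Woodelf++: a fast and unified partial dependence plot algorithm for decision tree ensembles. arXiv:2605.14578, 2026a.
- R. Wettenstein, A. Nadel, U. Boker. WOODELF-HD: efficient Background SHAP for high-depth decision trees. arXiv:2604.10569, 2026b.
- R. Wettenstein, A. Nadel, U. Boker. TreeSweeper: expected permutation feature importance for decision tree ensembles. arXiv:2612.14985, 2026c.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.
- F. Yates. *The Design and Analysis of Factorial Experiments*. 1937.
- A. Zern, K. Broelemann, G. Kasneci. Interventional SHAP values and interaction values for piecewise linear regression trees. *AAAI*, 2023.

## A Complexity Analysis

### A.1 Evaluating Orthant Sums

We use a range tree with large fan-out. The construction is classical, and Chan [2017] studies range trees when the dimension is logarithmic in the size. We prove the form we need.

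**Lemma 11.** *Fix $\delta\in(0,1]$. An orthant sum of size at most $2^{7D}$ on at most $D$ features can be preprocessed in time $O(\Gamma^D)$, where $\Gamma=(2/\delta)^{O(1/\delta)}$. It can then be evaluated at any point in time $O(D(1+\delta)^{2D})$.*

*Proof.* Let
$$\lambda=\frac{\log(1+\delta)}{\log(1+1/\delta)}\le1,\qquad r=\lceil2^{7/\lambda}\rceil,\qquad H=\lceil\lambda D\rceil\le D.$$
Then $r^H\ge2^{7D}$.

We define a structure of type $(d,e)$ for at most $r^e$ terms on $d$ features. If $d=0$, store the total weight. If there is at most one term, which covers $e=0$, store the terms themselves. Otherwise, sort the terms by their threshold on the last feature and cut them into at most $r$ consecutive blocks of size at most $r^{e-1}$. For each block, store:

- its smallest threshold;
- a structure of type $(d,e-1)$ for the block;
- a structure of type $(d-1,e)$ for the union of all earlier blocks, with the last feature removed.

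To evaluate at $x$, find the last block whose smallest threshold is at most $x_d$, and return $0$ if there is none. All terms in earlier blocks pass their test on $x_d$, and all terms in later blocks fail it. The answer is therefore the sum of the answers of this block's two structures.

The number $Q(d,e)$ of terminal calls satisfies $Q(d,e)\le Q(d-1,e)+Q(d,e-1)$, with $Q(0,e)=Q(d,0)=1$. Hence $Q(d,e)\le\binom{d+e}{e}$. By the binomial theorem,
$$\binom{D+H}{H}\le\frac{(1+\delta)^{D+H}}{\delta^H}=(1+\delta)^D(1+1/\delta)^H\le(1+1/\delta)(1+\delta)^{2D}.$$
There are at most twice as many calls in total, and each costs $O(r+D)=O(D)$ for fixed $\delta$.

The construction has branching at most $2r$ and depth at most $2D$, and each of its nodes takes time $r\,2^{O(D)}$. Since $\log r=O(\delta^{-1}\log(2/\delta))$, the preprocessing bound follows. ∎

### A.2 The Energy Search

*Proof of Theorem 5.*

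**Correctness.** By (2), a set contained in no path has PDIV zero. Heavy sets are evaluated explicitly. If $X$ is light and $|\mathit{PDIV}_X(c)|>\tau$, then $E_U(c)>\tau^2$ for every family $U$ containing $X$. The search therefore reaches $\{X\}$.

**Preprocessing.** Step 1 costs $O(nTL+TL2^D)$, using the identifiers from Proposition 4. We have $\sum_XN_X\le TL2^D$, and $\lceil u\rceil\le2u$ for $u\ge1$. The number of chunks is therefore
$$\sum_{X\text{ heavy}}\lceil N_X/2^D\rceil\le2TL. \tag{3}$$

A chunk or a light PDIV has at most $2^D$ summands. By Sect. 2.3, it is an orthant sum of size at most $2^D3^D=6^D$ on at most $D$ features.

A family $U$ has at most $2^D$ members, all light and all contained in one $P_\ell$. Thus $E_U$ is an orthant sum on $P_\ell$ of size at most
$$2^D(6^D)^2=72^D\le2^{7D}.$$

There are $O(TL2^D)$ functions in step 4, and each is written out in time $2^{O(D)}$. Applying Lemma 11 with $\delta=\varepsilon/7$ to all of them costs $O(TL\,\Gamma_\varepsilon^D)$.

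**Rows.** Fix $c$. Give $X$ the mass $\mu_c(X)=\min\{1,\mathit{PDIV}_X(c)^2/\tau^2\}$ if $\tau>0$, and $\mu_c(X)=[\mathit{PDIV}_X(c)\ne0]$ if $\tau=0$.

Suppose that the search expands a node $U$, so $E_U(c)>\tau^2$. Either some member of $U$ has mass $1$, or $\tau>0$ and the masses in $U$ sum to $E_U(c)/\tau^2>1$. In both cases $U$ has total mass at least $1$.

Each light set is assigned to only one leaf. Hence the families at any one depth, taken over all search trees, are disjoint. Expanded nodes have depths in $\{0,\dots,D-1\}$, so there are at most $D\sum_X\mu_c(X)$ of them.

Each visited node is one of at most $TL$ roots or a child of an expanded node. Together with (3), row $c$ needs at most
$$3TL+2D\sum_X\mu_c(X)$$
evaluations. Summing over the rows and using Lemma 11 gives time
$$O\big(D^2(1+\delta)^{2D}(nTL+K^{(\tau)})\big).$$
Finally, $D^2=O((1+\delta)^D)$ and $(1+\delta)^3\le1+7\delta=1+\varepsilon$. ∎

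*Proof of Corollary 6.* In (1), a background row $b$ contributes to leaf $\ell$ only if $V_\ell(b)\cap V_\ell(c)=\emptyset$, that is, $V_\ell(c)\subseteq A_\ell(b)$. It then contributes $2^{|V_\ell(c)|}\le2^{|A_\ell(b)|}$ monomials in $z$, each with a coefficient of magnitude $|w_\ell|/n$. Lemma 2 with $(p,q)=(2,1)$ gives
$$\sum_X|\mathit{PDIV}_X(c)|\le\frac1n\sum_{b\in B}\sum_\ell|w_\ell|\,2^{|A_\ell(b)|}\le3^DW.$$
Since $\min\{1,u^2\}\le|u|$, we get $K^{(\tau)}\le n3^DW/\tau$. Now apply Theorem 5. ∎

### A.3 The Random-Order Conversion

*Proof of Theorem 7.*

**Correctness.** Fix $c$. For a feature set $Z$, the products $e^Z_X=z^{X\cap Z}y^{X\setminus Z}$ form a basis of the multilinear polynomials. We claim that once the features in $Z$ have been processed, $g$ holds the coefficients of $G_c$ in this basis.

For $Z=\emptyset$, this follows from (1). Let $i\notin Z$ and $Z'=Z\cup\{i\}$. If $i\notin X$, then $e^Z_X=e^{Z'}_X$. If $i\in X$, then
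$$e^Z_X=e^{Z'}_{X\setminus\{i\}}-e^{Z'}_X. \tag{4}$$
This is the update in step 2, which proves the claim. At the end, $g[X]=\mathit{PDIV}_X(c)$.

**Cost of the steps.** The tries are built once, in time $O(nTLD)$. In step 1, substituting $z_i=1-y_i$ one variable at a time in a dense table costs $O(D2^{|A_\ell(c)|})$ per leaf. By Lemma 2, this is $O(DT3^D)$ per row. Since $f\le TL\le T2^D$, this bound also absorbs building the tries and drawing the random order.

All keys of $g$ have at most $D$ elements. Store them in a hash table whose randomness is independent of the feature order. For each feature, keep a doubly linked list of the non-zero entries containing it. Each insertion in step 1 and each update in step 2 then takes expected time $O(D)$. It remains to count the updates.

**Size of the table.** Let $\Sigma(Z)$ be the family of sets with non-zero coefficient in the basis $e^Z$.

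A polynomial in the variables of $A_\ell(c)$ has at most $2^{|A_\ell(c)|}$ terms in this basis, and $y^{V_\ell(c)}$ has $2^{|V_\ell(c)\cap Z|}$ terms. A monomial $z^X$ has $2^{|X\setminus Z|}$ terms, all indexed by subsets of $X$. Expanding (1), and separately the definition of $G_c$, gives
$$|\Sigma(Z)|\le\sum_\ell2^{|A_\ell(c)|}\,2^{|V_\ell(c)\cap Z|}\qquad\text{and}\qquad|\Sigma(Z)|\le\sum_{X:\,\mathit{PDIV}_X(c)\ne0}2^{|X\setminus Z|}.$$

View the order as generated by independent uniform times $\xi_i\in[0,1]$. Put $Z_s=\{i:\xi_i<s\}$ and $\varphi(s)=\mathbb E|\Sigma(Z_s)|$. Each feature lies in $Z_s$ independently with probability $s$. Taking expectations and using Lemma 2,
$$\varphi(s)\le\sum_\ell2^{|A_\ell(c)|}(1+s)^{|V_\ell(c)|}\le T(3+s)^D,\qquad\varphi(s)\le(2-s)^DK_c. \tag{5}$$

**Number of updates.** Let $u_i(Z)$ count the sets in $\Sigma(Z)$ that contain $i$. Feature $i$ causes $u_i(Z_{\xi_i})$ updates.

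By (4), processing $i$ only changes the signs of the coefficients whose sets contain $i$. Hence $u_i(Z)=u_i(Z\setminus\{i\})$. Given $\xi_i=s$, the set $Z_{\xi_i}$ is distributed as $Z_s\setminus\{i\}$. The expected number of updates is therefore
$$\int_0^1\mathbb E\sum_iu_i(Z_s)\,ds\le D\int_0^1\varphi(s)\,ds. \tag{6}$$

Use the first bound of (5) on $[0,t]$ and the second on $[t,1]$. Then (6) is at most
$$\frac D{D+1}\Big(T(3+t)^{D+1}+(2-t)^{D+1}K_c\Big)\le4T(3+t)^D+2(2-t)^DK_c.$$
Multiplying by $O(D)$ and summing over the rows proves the main bound.

Finally, every set in $\Sigma(Z)$ is contained in a set with non-zero PDIV. So (6), summed over the rows, is also at most $D\overline K$. ∎

*Proof of Corollary 8.* Choose $t\in[0,1)$ with $2-t\le2^{\eta/2}$, and put $\rho=(1+t)/2<1$. Choose $p>1$ with $1+\rho^p\le2^{\eta/2}$. For one tree, Hölder's inequality, Lemma 2 and $L\ge2^{\eta D}$ give
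$$\sum_\ell2^{a_\ell}(1+t)^{v_\ell}\le2^D\sum_\ell\rho^{v_\ell}\le2^DL^{1-1/p}(1+\rho^p)^{D/p}\le2^{-\eta D/(2p)}L2^D.$$
This bounds the number of terms the tree produces in step 1. It also bounds the tree's contribution to the sum in (5) for $s\le t$.

For $s\ge t$, the second bound of (5), summed over the rows, is at most $2^{\eta D/2}K\le2^{-\eta D/2}nTL2^D$.

By (6), the total expected time is $O(nTLD+D^22^{-\eta D/(2p)}nTL2^D)$. Any positive $\eta'<\eta/(2p)$ works. ∎

## B Proofs of the Lower Bounds

*Proof of Proposition 9.* Let $r=\lfloor\log_2L\rfloor-1$, so $L/4<2^r\le L/2$ and $1\le r<D$. Each tree starts with a chain of $D-r$ internal nodes, each with one leaf child, and ends in a complete tree of depth $r$. It has $D-r+2^r\le L$ leaves.

Every internal node of the ensemble tests its own binary feature. The left child of each deepest internal node has weight $1$, and all other leaves have weight $0$.

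For each $u\in\{0,1\}^D$, include a row in which all features tested at depth $j-1$ equal $u_j$. Repeat rows to reach $n$. Then $h_\ell(Y)>0$ for every leaf $\ell$ of depth $D$ and every $Y\subseteq P_\ell$.

Let $\ell$ have weight $1$, and let $X\subseteq P_\ell$ contain the feature of its parent. Only $\ell$ and its zero-weight sibling occur in (2), so $\mathit{PDIV}_X(c)\ne0$ for every row $c$. There are $T2^{r-1}2^{D-1}\ge TL2^D/16$ such sets, and they are distinct. ∎

*Proof of Theorem 10.* Put $\sigma=1/(1+\alpha+\beta)$ and $\delta'=\frac12\min\{\delta,\sigma,\sigma\beta/2\}$. Let $\gamma$ be given by OVH for $\delta'$, and let $d=\lceil2\gamma/(\sigma\beta)\rceil$. Given two lists of $N$ vectors, set
$$n=\lceil N^\sigma\rceil,\qquad T=\lceil n^\alpha\rceil,\qquad r=\lceil\beta\log_2n\rceil,\qquad m=2^r-1.$$
Split the first list into groups of $n-1$ vectors and the second into groups of $Tm$, repeating vectors to fill the last groups. Since $nTm=\Theta(N)$, there are $O(N)$ pairs of groups. We build one instance for each pair.

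**Rows.** Cut the vector coordinates into $d$ nearly equal blocks. For each block $j$ and bit string $\pi$ on it, create a binary *block feature* $(j,\pi)$. Add $r$ binary *selector features*. Then $f=O(N^{\sigma\beta/2})$.

A vector $u$ of the first group becomes a row whose selectors are all $0$. Its feature $(j,\pi)$ is $1$ exactly when block $j$ of $u$ is orthogonal to $\pi$. Add one *probe* row, whose selectors are all $1$ and whose block features are all $0$.

**Trees.** Each tree first reads the selectors as an address in $\{0,\dots,m\}$. Address $0$ leads to a leaf of weight $0$. The $Tm$ non-zero addresses of the ensemble are assigned to the vectors of the second group.

At the address of $v$, a chain tests the $d$ features $(j,\text{block }j\text{ of }v)$. It returns $1$ if all of them equal $1$, and $0$ otherwise. Thus $L=1+m(d+1)=\Theta(n^\beta)$ and $D=r+d\le\log_2L+d$.

**Equivalence.** Suppose that $M(c_S,b_{\bar S})>0$ for some rows $c,b$ and some $S$. The address is non-zero, so one of the two rows is the probe. The $d$ block features of a successful chain must then all come from the other row. That row's vector is orthogonal to the chain's vector. Hence, if the groups contain no orthogonal pair, all PDVs vanish and $K=0$.

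Conversely, let $u$ be orthogonal to $v$. Let $c$ be the probe, and let $S$ consist of the selectors that equal $1$ in the address of $v$. The row of $u$ contributes positively to $\mathit{PDV}_S(c)$, and $M\ge0$. Thus $\mathit{PDV}_S(c)>0$, and so $K>0$.

**Time.** We have $nTL=\Theta(N)$, $nf=O(N^{1-\sigma\beta/2})$ and $TL=O(N^{1-\sigma})$. Building an instance and running the supposed algorithm for twice its bound therefore takes time $O(N^{1-2\delta'}\log N)$.

Make $O(\log N)$ such runs, and declare $K=0$ exactly if one of them finishes with empty output. This never happens when $K>0$. When $K=0$, Markov's inequality shows that it happens with probability at least $1-N^{-2}$. Over all $O(N)$ instances, we solve Orthogonal Vectors with high probability in time $O(N^{2-\delta'})$, contradicting OVH.

**Full PDPs.** Replace the selectors by one feature with values in $\{0,\dots,m\}$, which the top $r$ levels read by binary search. The PDP of this feature is positive somewhere exactly when the groups contain an orthogonal pair. The same time analysis applies. ∎
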